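# LIMITS OF CONVEX STOCHASTIC PROGRAMMING FORMULATIONS OF DUAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dual (spectral) risk measures are optimal values of a *finite program*: a convex stochastic program with finitely many independent copies of the outcome and finitely many scalar decision rules, in which the distribution enters only through unconditional expectations. The mean deviation from a quantile and Gini's mean difference have such programs. We prove that the tail Gini measure of Ogryczak and Ruszczyński at a level $0<p<1$ has none, whichever copies the individual decisions may observe. The obstruction is general: on any interval where the concave generator of the measure is analytic, it must equal a polynomial that majorizes it on all of $[0,1]$. For piecewise quadratic generators this condition is also sufficient. For two-stage programs we characterize the representable measures for every number $n$ of first stage variables and every number $d$ of copies. For fixed $d$ and $p$, the least uniform two-stage error for the tail Gini measure, on outcomes in $[0,1]$, has order $n^{-2}$.

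**Key words.** Mean–risk analysis, quantile risk measures, Gini's mean difference, stochastic programming, Bernstein polynomials, lower bounds.

**AMS subject classifications.** Primary, 90C15; Secondary, 91G70, 41A10

## 1. Introduction

A risk measure is particularly convenient in optimization if it is the optimal value of a convex stochastic program. That program can then be merged with the decision problem, and methods designed for expected values become available. In the two-stage case one also obtains unbiased stochastic subgradients, which plain mini-batch evaluation of a spectral measure does not provide (cf. [12]).

Ogryczak and Ruszczyński [13] used the dual description of stochastic dominance to justify three measures of dispersion, and gave a stochastic linear program for each. The mean deviation from a quantile, $h_X(p)$, needs one first stage variable, as in the formula of Rockafellar and Uryasev [15]. Gini's mean difference $\Gamma_X$, used in mean–risk analysis by Yitzhaki [18], needs no such variable but involves two independent copies of the outcome. For the *tail Gini measure*

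$$G_X(p)=\frac{2}{p^2}\int_0^p h_X(\alpha)\,d\alpha$$

the first stage variable in [13, (6.3)] is an entire function. The authors suggest restricting it to a grid, an approach developed by Mansini, Ogryczak and Speranza [11]. They also note that the difficulty vanishes at $p=1$, because $G_X(1)=\Gamma_X$. One would therefore expect a quantile variable, together with a few copies, to handle $p<1$ as well.

The closest earlier results concern elicitation. Fissler and Ziegel [5] showed that a mixture of finitely many tail means is elicitable jointly with the corresponding quantiles. Frongillo and Kash [6] proved, under regularity assumptions, that the number of parameters cannot be reduced. These results use one observation, so that expected cost is affine in the distribution. Casalaina-Martin, Frongillo, Morgan and Waggoner [2] showed that additional observations can reduce the number of parameters needed for elicitation. Expectations over several copies, without a first stage, go back to Halmos [8]. They appear as risk measures in Cherny and Madan [3] and Dentcheva and Ruszczyński [4].

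We allow decisions and copies together, with arbitrary convex costs and finitely many convex expectation constraints. Our main results for this class are the following.

- No such program represents $G_X(p)$ for $0<p<1$. With bounded numbers of copies and nonterminal decisions, the error is bounded away from zero (Theorem 3.3 and Corollary 3.4).
- The dual risk measures having a two-stage program with $n$ first stage variables and $d$ copies are characterized by a monotonicity condition on Bernstein coefficients. Linear programs suffice for all of them (Theorem 4.2).
- For fixed $d$ and $0<p<1$, the uniform grid approximation of $G_X(p)$ is optimal among two-stage programs, up to a constant factor (Theorem 4.4).
- For $0<p<1$ and $\theta\ge0$, the measure $G_X(p)+\theta h_X(p)$ has a program exactly when $\theta\ge(1-p)/p^2$. It has a two-stage program exactly when $\theta\ge2(1-p)/p^2$ (Corollary 5.3).

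Section 2 defines the class of programs. The general obstruction is proved in §3, and two-stage programs are treated in §4. In §5 we give converse constructions. We also show there that the tail Gini measure becomes representable if conditional expectations or nonconvexity are admitted.

A random variable is *simple* if it takes finitely many values. We write $\mu_X$, $F_X$ and $F_X^{(-1)}$ for the mean, the distribution function and the left quantile function. The norm $\|\cdot\|$ is the maximum norm on $[0,1]$, and $y_+=\max(y,0)$. Intervals are nondegenerate, and "piecewise" refers to finitely many pieces.

## 2. Dual Risk Measures and Finite Programs

A *generator* is a continuous concave function $g$ on $[0,1]$ with $g(0)=g(1)=0$. Its *dual risk measure* is

$$r_X=\int_{-\infty}^{\infty}g(F_X(\eta))\,d\eta. \tag{2.1}$$

This is the deviation form of a spectral measure [1]. It is subadditive and is unchanged when a constant is added to $X$. The generators of $h_X(p)$ and $\Gamma_X$ are $\min(s,p)-ps$ and $s(1-s)$. Integrating the former gives the generator of $G_X(p)$:

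$$g_p(s)=1-s-(1-s/p)_+^2. \tag{2.2}$$

Let $\mathbf X=(X_1,\dots,X_d)$ consist of $d\ge1$ independent copies of a simple $X$.

**DEFINITION 2.1.** *A* finite program *with $d$ copies consists of a convex set $K\subseteq\mathbb R^d\times\mathbb R^m$, convex functions $\varphi_0,\dots,\varphi_M:K\to\mathbb R$, and sets $S_1,\dots,S_m\subseteq\{1,\dots,d\}$. None of these depends on $X$. Its value is*

$$v_X=\inf\big\{\mathbb E\varphi_0(\mathbf X,Z):\ (\mathbf X,Z)\in K\text{ a.s.},\ \ \mathbb E\varphi_i(\mathbf X,Z)\le0,\ i=1,\dots,M\big\},$$

*where each decision $Z_l$ is a function of $(X_j)_{j\in S_l}$.*

A decision is *terminal* if it observes all copies. The *dimension* of the program is the number of nonterminal decisions. The program is *two-stage* if $S_l=\emptyset$ for every nonterminal decision. It is *linear* if $K$ is a polyhedron and the $\varphi_i$ are affine. Nested sets $S_l$ give the usual multistage programs, but nesting is not required. We assume no closedness, attainment or constraint qualification.

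**DEFINITION 2.2.** *The program* represents *$r$ if $v_X=r_X$ for all simple $X$. Its* error *is the supremum of $|v_X-r_X|$ over simple $X$ with values in $[0,1]$. We denote by $\varepsilon_g(n,d)$ the infimum of the errors of programs with $d$ copies and dimension at most $n$, and by $\bar\varepsilon_g(n,d)$ the same infimum over two-stage programs.*

The numbers of terminal decisions and of constraints are unrestricted in these infima.

Our lower bounds use equally likely scenarios. Divide $[0,1]$ into $N$ equal *cells*, numbered from left to right, and call their endpoints *grid points*. A vector $x\in\mathbb R^N$ is a random variable on the cells. Its $d$ copies are $x_\omega=(x_{\omega_1},\dots,x_{\omega_d})$, where $\omega$ is uniform on $\{1,\dots,N\}^d$.

For a set $B$ of cells, let $x^B$ equal $0$ on $B$ and $1$ elsewhere. If $B$ consists of the cells to the left of a grid point $u$, we write $x^u$. Put

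$$\ell(x)=\sum_{\nu=1}^N x_\nu\Big(g\big(\tfrac{\nu-1}{N}\big)-g\big(\tfrac{\nu}{N}\big)\Big).$$

Then $\ell(x^B)$ is the sum of the increments of $g$ over the cells of $B$. Hence $\ell(x^u)=g(u)$. By concavity, $|\ell(x^B)|\le\|g\|$ and $\ell(x^B)\le g(|B|/N)$. Integrating the last inequality over the level sets of $x$ gives

$$\ell(x)\le r_x\qquad\text{for }x\in[0,1]^N. \tag{2.3}$$

## 3. Polynomial Majorants

We first extract a nonnegative certificate from a program with small error. The construction follows the ideas of slack factorization [17] and of locally consistent distributions [16]. For $e\in\{0,1\}^d$, let $j(e)$ be the number of zeros in $e$.

**LEMMA 3.1.** *Suppose a program with $d$ copies and dimension at most $n$ has error at most $\varepsilon$, where $\varepsilon>0$. Let $N\ge2$. For the grid points $s\in(0,1)$ there are functions*

$$H_s(\omega,e)=f_s(e)-\alpha_\omega(e)-\gamma_\omega\cdot z_s(e)\ \ge0,\qquad e\in\{0,1\}^d, \tag{3.1}$$

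*with $\alpha_\omega$ affine and $\gamma_\omega,z_s(e)\in\mathbb R^n$, such that the polynomials $P_s(u)=\sum_ef_s(e)u^{j(e)}(1-u)^{d-j(e)}$ satisfy*

$$\mathbb EH_s(\omega,x^B_\omega)=P_s(|B|/N)-\ell(x^B)\quad\text{for every set }B\text{ of cells}, \tag{3.2}$$

$$P_s(s)\le g(s)+3\varepsilon,\qquad P_s\ge g\ \text{ at all grid points}. \tag{3.3}$$

*For a two-stage program, $z_s(e)$ does not depend on $e$.*

*Proof.* The variable $x^s$ has risk $g(s)$. Choose a feasible decision rule $\zeta_s:\{0,1\}^d\to\mathbb R^m$ for it, with cost at most $g(s)+2\varepsilon$. Every pattern $e$ has positive probability, so $(e,\zeta_s(e))\in K$ for all $e$.

We form a linear program. Its unknowns are numbers $y(\omega,e,s)\ge0$, a vector $x\in\mathbb R^N$, and functions $Z_l(\omega)$ depending only on $(\omega_j)_{j\in S_l}$:

$$\begin{aligned}
\min\quad&\mathbb E\sum_{e,s}y(\omega,e,s)\,\varphi_0(e,\zeta_s(e))-\ell(x)\\
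\text{subject to}\quad&\sum_{e,s}y(\omega,e,s)\,(1,e,\zeta_s(e))=(1,x_\omega,Z(\omega))\quad\text{for all }\omega,\\
&\mathbb E\sum_{e,s}y(\omega,e,s)\,\varphi_i(e,\zeta_s(e))\le0,\qquad i=1,\dots,M.
\end{aligned}$$

It is feasible: fix $s$, take $x=x^s$, and put $y(\omega,x^s_\omega,s)=1$.

Every feasible solution has $x\in[0,1]^N$ and $(x_\omega,Z(\omega))\in K$. By independence, $\mathbb E[Z_l\mid x_\omega]$ depends only on the copies indexed by $S_l$. Jensen's inequality shows that these conditional expectations form a feasible decision rule for $x$, with cost at most the first term of the objective. By (2.3), the objective is thus at least $v_x-\ell(x)\ge-\varepsilon$.

Linear programming duality gives $\lambda_i\ge0$ and multipliers $(\beta^0_\omega,\beta_\omega,\gamma_\omega)$ for which

$$H_s(\omega,e):=\Big(\varphi_0+\sum_i\lambda_i\varphi_i\Big)(e,\zeta_s(e))-\beta^0_\omega-\beta_\omega\cdot e-\gamma_\omega\cdot\zeta_s(e)\ge0.$$

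They satisfy $\mathbb E\beta^0_\omega\ge-\varepsilon$ and, for all $x$ and all $Z$ with the prescribed dependence on $\omega$,

$$\mathbb E\,\beta_\omega\cdot x_\omega=\ell(x),\qquad \mathbb E\,\gamma_\omega\cdot Z(\omega)=0.$$

The last identity forces the terminal coordinates of $\gamma_\omega$ to vanish. Let $z_s$ be the nonterminal part of $\zeta_s$, and let

$$f_s(e)=\Big(\varphi_0+\sum_i\lambda_i\varphi_i\Big)(e,\zeta_s(e))-\mathbb E\beta^0_\omega .$$

This gives (3.1). Taking $x=x^B$ and $Z(\omega)=\zeta_s(x^B_\omega)$ gives (3.2). The first part of (3.3) follows from the feasibility and the cost of $\zeta_s$. The second follows from (3.2) and $H_s\ge0$. □

Call a polynomial $P$ a *majorant* if $P\ge g$ on $[0,1]$. For $\deg P\le d$, put

$$D_P=\frac{P-g}{1+\|P\|}.$$

These functions form a bounded set in a finite dimensional space of continuous functions, so they are equicontinuous.

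**LEMMA 3.2.** *Suppose no majorant of degree at most $d$ agrees with $g$ on the closed interval $I$. Then there is $c>0$ such that, for $\deg P\le d$,*

$$\min_{[0,1]}D_P\ge-c\quad\Longrightarrow\quad\max_I D_P\ge c.$$

*Proof.* Otherwise, passing to a limit gives a polynomial $R$ of degree at most $d$ and a number $\kappa\ge0$, with $\|R\|+\kappa=1$, such that $R-\kappa g$ is nonnegative on $[0,1]$ and vanishes on $I$. If $\kappa=0$, then $R=0$, which is impossible. If $\kappa>0$, then $R/\kappa$ is a majorant that agrees with $g$ on $I$. □

The idea of the next proof is that the certificate must place a sample at each of many scales around one level. Only $d$ samples are available, and a rank estimate turns this into a contradiction.

**THEOREM 3.3.** *Let $J\subset(0,1)$ be an interval. Suppose no majorant of degree at most $d$ agrees with $g$ on a subinterval of $J$. Then $\varepsilon_g(n,d)>0$ for every $n$.*

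*Proof.* We may take $J$ closed, with rational endpoints. Set

$$L=2^d(n+1)+1,\qquad q=2dL+1.$$

We construct partitions $\mathcal J_1,\dots,\mathcal J_{q+1}$ of $J$ into closed intervals, starting with $\mathcal J_1=\{J\}$. Given $\mathcal J_i$, choose $c_i>0$ for which Lemma 3.2 holds on all its intervals. Refine it to a partition $\mathcal J_{i+1}$ into equal intervals of length $\delta_{i+1}$, so small that $g$ and every $D_P$ vary by at most $c_i/10$ over distance $\delta_{i+1}$.

Choose $N$ so that all endpoints are grid points, and choose $\varepsilon>0$ with $3\varepsilon\le\min_ic_i/10$. These choices do not depend on a program. Suppose some program has error at most $\varepsilon$, and apply Lemma 3.1.

We select nested intervals $I_i\in\mathcal J_i$, starting with $I_1=J$. Let $s_i$ be the left endpoint of $I_i$, and write $Q_i=P_{s_i}$. By (3.3), $D_{Q_i}\ge-c_i/10$ on $[0,1]$, so its maximum on $I_i$ is at least $c_i$. Let $I_{i+1}\subseteq I_i$ contain a maximizer. Finally put $u=s_{q+1}$. Since $u\in I_{i+1}$, equation (3.2) gives

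$$m_i:=\mathbb EH_{s_i}(\omega,x^u_\omega)=Q_i(u)-g(u)\ge\tfrac9{10}c_i(1+\|Q_i\|),\qquad i=1,\dots,q. \tag{3.4}$$

Let $\Omega_i$ be the event that some cell $\omega_j$ lies between $s_i$ and $s_{i+1}$. Let $B_i$ consist of the cells in $[0,s_i]\cup[s_{i+1},u]$. Outside $\Omega_i$, the patterns $x^u_\omega$ and $x^{B_i}_\omega$ coincide. Put $\delta=u-s_{i+1}\le\delta_{i+1}$. Using $H_{s_i}\ge0$, (3.2) and (3.3), we get

$$\begin{aligned}
\mathbb E\big[H_{s_i}(\omega,x^u_\omega);\,\Omega_i^c\big]
&\le Q_i(s_i+\delta)-g(s_i)-g(u)+g(s_{i+1})\\
&\le (Q_i-g)(s_i+\delta)+\tfrac2{10}c_i\\
&\le\tfrac4{10}c_i(1+\|Q_i\|)\ \le\ m_i/2.
\end{aligned} \tag{3.5}$$

Consider the nonnegative $q\times q$ matrix

$$T_{ii'}=m_i^{-1}\,\mathbb E\big[H_{s_i}(\omega,x^u_\omega);\,\Omega_{i'}\big].$$

By (3.5), its trace is at least $q/2$. Each $\omega$ belongs to at most $d$ of the events $\Omega_{i'}$. Thus the row sums of $T$, and hence the moduli of its eigenvalues, are at most $d$.

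By (3.1), all the functions $\omega\mapsto H_s(\omega,x^u_\omega)$ lie in the span of the $L$ functions

$$\alpha_\omega(x^u_\omega),\qquad \mathbf 1\{x^u_\omega=e\},\qquad \gamma_{\omega,l}\,\mathbf 1\{x^u_\omega=e\}\qquad(e\in\{0,1\}^d,\ 1\le l\le n).$$

Therefore $T$ has rank at most $L$, and its trace is at most $dL$. This contradicts $q>2dL$. Hence $\varepsilon_g(n,d)\ge\varepsilon$. □

**COROLLARY 3.4.** *Suppose $\varepsilon_g(n,d)=0$. On every open interval where $g$ is real analytic, it agrees with a majorant of degree at most $d$. In particular, if $0<p<1$, then $\varepsilon_{g_p}(n,d)>0$ for all $n$ and $d$, and no finite program represents $G_X(p)$.*

*Proof.* The first assertion follows from Theorem 3.3 and the identity theorem. On $(0,p)$, the function $g_p$ equals the polynomial $1-s-(1-s/p)^2$. This polynomial is smaller than $g_p$ on $(p,1]$. □

The corollary also excludes every nonpolynomial generator that is analytic on $(0,1)$, such as $\sqrt s-s$.

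**REMARK 1.** For exact representation by a linear program without expectation constraints there is a much shorter argument. On two-point distributions the feasible polyhedron does not depend on the probabilities, so $g$ is a minimum of finitely many polynomials. This argument fails for general convex programs, which can minimize over a continuum of tangent lines. It also fails in the presence of expectation constraints.

## 4. Two-Stage Programs

Write a polynomial of degree at most $d$ in Bernstein form,

$$P(s)=\sum_{j=0}^dP[j]\binom dj s^j(1-s)^{d-j}.$$

Its *slopes* are $\nabla P[j]=P[j]-P[j-1]$ for $1\le j\le d$. They satisfy

$$P'(s)=d\sum_{j=1}^d\nabla P[j]\binom{d-1}{j-1}s^{j-1}(1-s)^{d-j}. \tag{4.1}$$

For two-stage programs, the certificate controls the slopes of the polynomials $P_s$.

**LEMMA 4.1.** *In Lemma 3.1, let the program be two-stage and let $\varepsilon\le1$. Let $0<a<b<1$ be grid points, put $\rho=\min(a,1-b)$, and assume $N\rho\ge2d$. The following statements hold for grid points in $[a,b]$, with $C$ depending only on $d$, $\rho$ and $\|g\|$.*

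(i) $\|P_s\|\le C$.

(ii) *If $s<s'$ and $j\le j'$, then $\nabla P_{s'}[j']\le\nabla P_s[j]+CN^{j'-j+1}\varepsilon$.*

(iii) *Let $s_1<s_1'<s_2<s_2'<\dots<s_q<s_q'$, let $j_1,\dots,j_q\in\{1,\dots,d\}$, and put $w_i=\nabla P_{s_i'}[j_i]-\nabla P_{s_i}[j_i]$. Then*

$$\operatorname{diag}(w_1,\dots,w_q)=T+R,\qquad\operatorname{rank}T\le n,\qquad\sum_{i,i'}|R_{ii'}|\le CqN\varepsilon.$$

*Proof.* Average $H_s$ over simultaneous permutations of the coordinates of $\omega$ and $e$. This preserves (3.2) and nonnegativity, and brings (3.1) to the form

$$H_s(\omega,e)=P_s[j(e)]-\alpha_\omega(e)-\gamma_\omega\cdot t_s,\qquad t_s\in\mathbb R^n. \tag{4.2}$$

By (3.2) and (3.3),

$$\mathbb EH_s(\omega,x^s_\omega)\le3\varepsilon. \tag{4.3}$$

(i) Choose $B$ uniformly among the sets of $Ns$ cells. For any fixed $\omega$ and any grid point $u\in[0,1]$, the probability that $x^B_\omega=x^u_\omega$ is at least $(\rho/2)^d$. Averaging (3.2) over $B$ yields

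$$0\le(\rho/2)^d\big(P_s(u)-g(u)\big)\le2\|g\|+3.$$

Now interpolate $P_s$ at $d+1$ grid points that are at least $1/(2d)$ apart.

(ii) Consider those $\omega$ whose first $j-1$ cells lie to the left of $s$, whose next $j'-j+1$ cells lie between $s$ and $s'$, and whose remaining cells lie to the right of $s'$. They have total probability at least $\rho^dN^{-(j'-j+1)}$. By (4.3), one of them satisfies

$$H_s(\omega,x^s_\omega)+H_{s'}(\omega,x^{s'}_\omega)\le CN^{j'-j+1}\varepsilon.$$

Exchange the $j$th coordinates of the two patterns. Since $\alpha_\omega$ is affine, (4.2) shows that the left side changes by $\nabla P_s[j]-\nabla P_{s'}[j']$. It remains nonnegative, which proves (ii).

(iii) Fix $j$ and a cell $\nu$. Consider those $\omega$ with $\omega_1=\nu$, with $\omega_2,\dots,\omega_j$ to the left of $a$, and with the remaining cells to the right of $b$. Let $\kappa_s^j(\nu)$ and $\gamma^j_\nu$ be the averages of $H_s(\omega,x^s_\omega)$ and $\gamma_\omega$ over this set. By (4.3),

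$$\sum_\nu\kappa_s^j(\nu)\le3\rho^{-d}N\varepsilon. \tag{4.4}$$

Suppose $\nu$ does not lie between $s$ and $s'$, and put $\xi=x^s_\nu=x^{s'}_\nu$. On the set just described, the patterns $x^s_\omega$ and $x^{s'}_\omega$ coincide and have $j-\xi$ zeros. Thus (4.2) gives

$$\gamma^j_\nu\cdot(t_{s'}-t_s)=P_{s'}[j-\xi]-P_s[j-\xi]-\kappa^j_{s'}(\nu)+\kappa^j_s(\nu). \tag{4.5}$$

Let $\nu_i$ be the cell immediately to the left of $s_i$, and $\nu_i'$ the cell immediately to the right of $s_i'$. The matrix

$$T_{ii'}=\big(\gamma^{j_i}_{\nu_i}-\gamma^{j_i}_{\nu_i'}\big)\cdot\big(t_{s'_{i'}}-t_{s_{i'}}\big)$$

has rank at most $n$. If $i\ne i'$, both cells lie on the same side of $[s_{i'},s'_{i'}]$, and the polynomial terms in (4.5) cancel. If $i=i'$, these terms give $w_i$. The remaining terms are bounded by summing (4.4) over $j$ and over the $2q$ endpoints. □

We can now describe all dual risk measures that have a two-stage program.

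**THEOREM 4.2.** *For a generator $g$ and integers $n\ge0$, $d\ge1$, the following conditions are equivalent.*

(i) $\bar\varepsilon_g(n,d)=0$.

(ii) *There are points $0=p_0<p_1<\dots<p_{k+1}=1$ with $k\le n$, and polynomials $A_0,\dots,A_k$ of degree at most $d$, such that $g=A_l$ on $[p_l,p_{l+1}]$ and $\nabla A_l[j]$ is nonincreasing in both $l$ and $j$.*

(iii) *The measure $r$ is represented by a linear two-stage program with $d$ copies, at most $n$ first stage variables and no expectation constraints.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $W$ be a finite set of rational points in $(0,1)$. Fix $a$, $b$ and $N$ so that Lemma 4.1 applies to $W$, and let $\varepsilon\to0$. By Lemma 4.1(i), the polynomials $P_s$, $s\in W$, converge along a subsequence. Their limits, again denoted $P_s$, satisfy $P_s(s)=g(s)$ and $P_s\ge g$ on $W$. By Lemma 4.1(ii),

$$\nabla P_{s'}[j']\le\nabla P_s[j]\qquad\text{for }s<s',\ j\le j'. \tag{4.6}$$

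The difference $P_s-P_{s'}$ is nonpositive at $s$ and nonnegative at $s'$. If it is nonzero, it is therefore nonconstant and has a nonzero slope. A nonsingular diagonal matrix of order $n+1$ is not a limit of matrices of rank at most $n$. Hence Lemma 4.1(iii) gives:

$(*)$ There are no points $s_1<s_1'<\dots<s_{n+1}<s_{n+1}'$ in $W$ with $P_{s_i}\ne P_{s_i'}$ for all $i$.

Call a point of $(0,1)$ a *break point* if $g$ is not a polynomial of degree at most $d$ in any neighborhood of it. Suppose there are $n+1$ break points, and take disjoint intervals around them. By continuity, each interval contains $d+2$ rational points at which no polynomial of degree at most $d$ interpolates $g$. Let $W$ consist of all these points. Each interval then contains two points with different $P_s$, contrary to $(*)$.

There are consequently $k\le n$ break points. On the $k+1$ intervals they determine, $g$ equals polynomials $A_0,\dots,A_k$.

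Now let $W$ contain $(2n+1)(d+2)$ rational points inside each of these intervals. By $(*)$, the polynomial $P_s$ changes at most $2n$ times along $W$. The $l$th interval thus contains $d+2$ points with a common polynomial, which must be $A_l$. Applying (4.6) to such points, first within one interval and then in different intervals, proves (ii).

Finally assume (ii). For $x\in\mathbb R^d$ and $t_1\le\dots\le t_k$, let $j(\eta)=\#\{i:x_i\le\eta\}$ and $l(\eta)=\#\{i:t_i\le\eta\}$. Following the construction of Lovász [10], define

$$\varphi(x,t)=\int_{-\infty}^\infty A_{l(\eta)}[j(\eta)]\,d\eta.$$

The integral is finite, because $A_0[0]=A_k[d]=0$. The function $\varphi$ is continuous, and it is linear wherever the order of its arguments is fixed. If $x_i$ is the $j$th smallest coordinate of $x$ and exceeds exactly $l$ coordinates of $t$, then $\partial\varphi/\partial x_i=-\nabla A_l[j]$. By (ii), this derivative does not decrease when $x_i$ increases past another argument. Thus $\varphi$ is convex across every interior wall between its linear pieces, and so it is convex. It is therefore the least value of one terminal variable subject to finitely many linear inequalities.

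By (4.1), $A_{l-1}-A_l$ is nondecreasing on $[0,1]$, and it vanishes at $p_l$. Hence $g=\min_lA_l$, and

$$\mathbb E\varphi(\mathbf X,t)=\int A_{l(\eta)}(F_X(\eta))\,d\eta\ \ge\ r_X.$$

Equality holds for $t_l=F_X^{(-1)}(p_l)$. This proves (iii). □

When the number of copies is unrestricted, the condition takes a simpler form.

**COROLLARY 4.3.** *A dual risk measure is represented by a two-stage finite program if and only if $g$ is piecewise polynomial and its successive distinct pieces $A_0,\dots,A_k$ satisfy:*

(i) *each $A_l$ is affine or has $A_l''<0$ throughout $(0,1)$;*

(ii) *$A_{l-1}'>A_l'$ throughout $(0,1)$, for $l=1,\dots,k$.*

*The least possible number of first stage variables is then $k$.*

*Proof.* By Bernstein's theorem (see [14]), a polynomial positive on $[0,1]$ has nonnegative Bernstein coefficients in all sufficiently large degrees. Factoring out zeros at the endpoints extends this to polynomials positive on $(0,1)$. Conversely, a nonzero polynomial with nonnegative Bernstein coefficients is positive on $(0,1)$. Apply these facts to $-A_l''$ and $A_{l-1}'-A_l'$, and use (4.1) and Theorem 4.2. □

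For the tail Gini measure, Lemma 4.1 also determines the best rate of approximation.

**THEOREM 4.4.** *For every $0<p<1$ and $d\ge1$ there is $c>0$ such that*

$$\frac{c}{n^2}\le\bar\varepsilon_{g_p}(n,d)\le\frac1{4n^2}\qquad\text{for all }n\ge1.$$

*Proof.* Interpolate $g_p$ linearly at $0,p/n,\dots,p$ and $1$. This amounts to applying the trapezoidal rule to the integral defining $G_X(p)$. The resulting generator is within $1/(4n^2)$ of $g_p$ and satisfies Theorem 4.2(ii). This proves the upper bound.

For the lower bound, fix rational $0<a<b<p$. All constants below depend only on $p$ and $d$. Let $N$ be a sufficiently large multiple of the denominators of $a$ and $b$, and suppose a program has error at most $\varepsilon\le N^{-2}$.

For a grid point $s\in[a,b]$, Lemma 4.1(i) bounds the second derivative of $P_s-g_p$ on $[0,p]$. This function is nonnegative at $s\pm1/N$ and at most $3\varepsilon$ at $s$. Taylor's formula gives $|P_s'(s)-g_p'(s)|\le C/N$. For consecutive grid points $s<s'$ in $[a,b]$, it follows that $|P'_{s'}(s)-P_s'(s)|\le C/N$.

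Put $w_s(j)=\nabla P_{s'}[j]-\nabla P_s[j]$. Each of these numbers is at most $C/N$, by Lemma 4.1(ii). By (4.1), $P'_{s'}(s)-P_s'(s)$ is a combination of them with bounded positive coefficients that stay away from zero. Therefore

$$|w_s(j)|\le C/N. \tag{4.7}$$

No majorant agrees with $g_p$ on $[a,b]$. For large $N$, Lemma 3.2, (3.3) and equicontinuity give a grid point $u\in[a,b]$ with $P_a(u)-g_p(u)\ge c_1>0$. Then $P_a-P_u$ is at most $3\varepsilon$ at $a$ and at least $c_1-3\varepsilon$ at $u$. By (4.1), for some $j$ its $j$th slope is at least $c_1/(2d)$. Hence $\sum_s|w_s(j)|\ge c_1/(2d)$. Keeping every second pair of consecutive grid points, we obtain pairs as in Lemma 4.1(iii), with $q\le N$ and

$$\sum_i|w_i|\ge c_1/(4d).$$

Write $\operatorname{diag}(w)=T+R$ as in that lemma. Let $\Pi$ be the orthogonal projection onto $\ker T$, and let $\Sigma=\operatorname{diag}(\operatorname{sign}w_i)$. Since $\sum_i(1-\Pi_{ii})\le n$ and $|\Pi_{ii'}|\le1$,

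$$\sum_i|w_i|-n\max_i|w_i|\le\operatorname{tr}\big(\Sigma\operatorname{diag}(w)\Pi\big)=\operatorname{tr}(\Sigma R\Pi)\le CN^2\varepsilon.$$

Together with (4.7), this gives $c_1/(4d)\le Cn/N+CN^2\varepsilon$. Taking $N$ to be a sufficiently large fixed multiple of $n$, we conclude that $\varepsilon\ge c/n^2$. A program with error greater than $N^{-2}$ satisfies such a bound as well. □

## 5. Programs with Intermediate Decisions

Decisions that observe only some of the copies remove the requirement of monotonicity in $l$. The construction uses the splitting of an outcome into layers, which is familiar from optimal risk sharing [9].

**PROPOSITION 5.1.** *Suppose $g$ is piecewise polynomial, and each piece $A_l$ is a majorant of degree at most $d$ with $\nabla A_l[j]$ nonincreasing in $j$. Then a linear finite program with $d$ copies represents $r$.*

*Proof.* Let the break points be $p_1<\dots<p_k$. Use first stage variables $t_1\le\dots\le t_k$, and put $t_0=-\infty$, $t_{k+1}=+\infty$. For each copy $X_j$, introduce decisions $Z_{0j},\dots,Z_{kj}$ that observe only $X_j$, subject to

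$$t_l\le Z_{lj}\le t_{l+1},\qquad\sum_{l=0}^kZ_{lj}=X_j+\sum_{l=1}^kt_l.$$

Take the cost

$$\sum_{l=0}^k\int_{t_l}^{t_{l+1}}A_l\big[\#\{j:Z_{lj}\le\eta\}\big]\,d\eta.$$

Up to terms linear in $t$, its $l$th summand is $-\sum_j\nabla A_l[j]Z_{l(j)}$, where $Z_{l(1)}\le\dots\le Z_{l(d)}$ are the ordered decisions. The weights are nondecreasing, so the cost is convex and piecewise linear.

By symmetry and convexity, averaging the $d$ decision rules does not increase the expected cost. We may thus use one rule for all copies. The expected cost then equals

$$\sum_l\int_{t_l}^{t_{l+1}}A_l(F_{Z_{l1}}(\eta))\,d\eta\ \ge\ \sum_lr_{Z_{l1}}\ \ge\ r_X.$$

The left side equals $r_X$ when $t_l=F_X^{(-1)}(p_l)$ and $Z_{lj}$ is the projection of $X_j$ onto $[t_l,t_{l+1}]$. □

The obstruction of §3 is therefore exact in the following two senses.

**COROLLARY 5.2.** (i) *A measure with a piecewise quadratic generator is represented by a finite program if and only if every piece is a majorant. A linear program with two copies then suffices.*

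(ii) *Let $g$ be analytic outside a finite set. Then $r_X+c\,\Gamma_X$ is represented by a finite program for some $c\ge0$ if and only if every analytic piece of $g$ is a polynomial majorant.*

*Proof.* Necessity follows from Corollary 3.4, since adding a polynomial to $g$ does not affect the condition. For sufficiency we apply Proposition 5.1. In (i), concave quadratics have nonincreasing slopes. In (ii), fix $d\ge2$ at least as large as all the degrees. The slopes of $s(1-s)$ are strictly decreasing, so all pieces have nonincreasing slopes once $c$ is large. □

Part (i) covers all finite nonnegative combinations of the measures $h_X(p)$ and $G_X(p)$. The simplest such combination already has two thresholds.

**COROLLARY 5.3.** *Let $0<p<1$, $\theta\ge0$ and $\theta_p=(1-p)/p^2$. The measure $G_X(p)+\theta h_X(p)$ is represented by a finite program if and only if $\theta\ge\theta_p$. It is represented by a two-stage finite program if and only if $\theta\ge2\theta_p$, and then one first stage variable and two copies suffice.*

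*Proof.* The two pieces are concave, and

$$A_0(s)-A_1(s)=(s-p)\big(\theta-(s-p)/p^2\big).$$

This difference is nonpositive on $[0,p]$. It is nonnegative on $[p,1]$ exactly when $\theta\ge\theta_p$. It is nondecreasing on $[0,1]$ exactly when $\theta\ge2\theta_p$, and in that case both its slopes in degree two are nonnegative. Apply Corollary 5.2 and Theorem 4.2. □

**REMARK 2.** In lower tail deviation form, and after rescaling its loading parameter, the Gini shortfall of Furman, Wang and Zitikis [7] is $\lambda G_X(p)+(1-\lambda)h_X(p)/p$ with $0\le\lambda\le1$. By Corollary 5.3, it has a finite program exactly when $\lambda\le p$, and a two-stage one exactly when $\lambda\le p/(2-p)$.

We close by checking that the restrictions in Definition 2.1 are needed. Formulation (6.3) of [13] shows this for finite dimension. A single conditional expectation in a constraint also removes the obstruction.

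**PROPOSITION 5.4.** *For simple $X$ and $0<p<1$, the number $\mu_X-G_X(p)$ is the maximum of $t-\mathbb EU/p$ over $t\in\mathbb R$ and functions $Z,U$ of $X_1$, subject to*

$$Z\le X_1,\qquad U\ge0,\qquad U\ge t-Z+\frac1p\,\mathbb E\big[(Z-X_2)_+\mid X_1\big].$$

*Proof.* Put $\psi(\eta)=\eta-\mathbb E(\eta-X)_+/p$. This concave function is maximal at $\eta_p=F_X^{(-1)}(p)$. The last constraint reads $U\ge t-\psi(Z)$, so $Z=\min(X_1,\eta_p)$ is optimal. By [13, (4.5)], maximizing over $t$ and $U$ gives the mean of the lower $p$-tail of $\psi(Z)$. Since $\psi(Z)$ is nondecreasing in $X_1$, this mean is $p^{-1}\int_0^p\psi(F_X^{(-1)}(\alpha))\,d\alpha$.

Let $F_X^{(-2)}(\alpha)=\int_0^\alpha F_X^{(-1)}$. The Fenchel equality [13, Cor. 3.3] states that $\mathbb E(\eta-X)_+=\alpha\eta-F_X^{(-2)}(\alpha)$ at every $\alpha$-quantile $\eta$. The optimal value is therefore

$$\frac1{p^2}\int_0^p\Big((p-\alpha)F_X^{(-1)}(\alpha)+F_X^{(-2)}(\alpha)\Big)d\alpha=\frac2{p^2}\int_0^pF_X^{(-2)}(\alpha)\,d\alpha=\mu_X-G_X(p).\quad\square$$

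**REMARK 3.** Convexity is needed as well. The function

$$t-\frac2p\,\mathbb E(t-X_1)_++\frac1{p^2}\,\mathbb E\big(t-\max(X_1,X_2)\big)_+$$

has right derivative $(1-F_X(t)/p)^2$. By (2.1) and (2.2), it equals $\mu_X-G_X(p)$ at every $p$-quantile. Maximizing it under the chance constraint $\mathbb P\{X_1<t\}\le p$ thus gives an exact nonconvex formulation with one variable and two copies.

## 6. Conclusions

Within the class of convex programs of Definition 2.1, the finite formulation of Gini's mean difference does not extend to the tail Gini measure at any level $0<p<1$. The reason is that the quadratic piece of the generator, continued beyond $p$, falls below the generator. Neither additional copies, intermediate decisions nor finitely many expectation constraints overcome this.

For two-stage programs the representable dual risk measures are described completely, and for a fixed number of copies the uniform grid has the best possible order of error for the tail Gini measure. Two questions remain open for programs with intermediate decisions. We have shown that $\varepsilon_{g_p}(n,d)$ is positive, but have not determined its order. For general piecewise polynomial generators of degree above two, our characterization is exact only up to adding a multiple of Gini's mean difference.
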